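\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{On the limits of attraction in determinantal couplings\\ with smooth marginal kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two determinantal point processes (DPPs) can be made to attract each other by placing their kernels on the diagonal of a larger nonsymmetric kernel. Poinas gave two ways of doing so, one that copies points and one that is spectral, and asked whether the strength and range of the attraction can be controlled. We bound both when the dimension is $d\geq2$ and the marginal kernel is $\rho R((x-y)/\alpha)$, with $R$ a smooth real correlation function of bounded spectral density. The off-diagonal blocks are only assumed to be measurable and locally bounded. For every stationary determinantal coupling, the cross pair correlation function $g$ satisfies $|g-1|\leq C/(\rho\alpha^d)$, where $C$ only depends on $R$. For Gaussian and Cauchy kernels, the spectral construction therefore cannot be improved by more than a constant factor. On grids we prove an averaged bound, without stationarity and uniformly in the mesh, whose only exceptions are isolated sites such as those produced by copying. The bound is false in dimension one.
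\end{abstract}

\bigskip

Determinantal point processes go back to Macchi \cite{Macchi} and became standard models for regular spatial patterns with the work of Lavancier, M{\o}ller and Rubak \cite{LMR}. The usual models on $\bR^d$ have a kernel $\rho R((x-y)/\alpha)$, where $\rho$ is the intensity and $\alpha$ is the range of the repulsion. Their flexibility is well understood. Existence forces $\rho\alpha^d$ to be bounded, and the most repulsive stationary models are described in \cite{BL}.

\medskip

Much less is known about the attraction that nonsymmetric kernels can produce. Poinas \cite{Poinas} proposed to model a pattern with two marks by a DPP whose diagonal blocks are symmetric and whose off-diagonal blocks $A$ and $B$ create attraction between the marks. He observed little attraction with $B=-A^T$, gave a wider family of valid blocks, and left open the control of the strength and range of the attraction \cite[Sections 4.3 and 4.5]{Poinas}. The case $B=-A^T$ is completely described by particle-hole duality and, in the continuum, by a theorem of Lytvynov \cite{Lytvynov}. Outside this case one mostly works with sufficient conditions, such as the contraction condition of \cite{Poinas}, recently studied further in \cite{GL}. These say nothing on what other kernels could achieve. On the line, for instance, two time slices of Dyson's model form a determinantal coupling with an attraction as strong as one wishes. For general $A$ and $B$ in higher dimension, we know of no earlier bound on the cross-covariance density that survives the passage from a grid to the continuum.

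\medskip

We prove such a bound, of the optimal order, for smooth $R$ and $d\geq2$. It is stated in Section \ref{sec:def}. In Section \ref{sec:cluster} we study the intensity of the second process given that the first contains a small cluster of points, and obtain an inequality involving two clusters. In Section \ref{sec:proof} we apply it to clusters lying along two parallel lines. This is where the dimension matters, in a way that recalls Mairhuber's obstruction to interpolation in the plane \cite{Mairhuber}. Section \ref{sec:app} gives the consequences for marked models, the matching examples, and counterexamples when $d=1$ or when $R$ is rough. Two tools are borrowed from other areas. We handle nearly coincident points with Kergin interpolation \cite{Kergin,Micchelli}, as was done for Gaussian fields in \cite{AL,GS}. We pass from one scale to the next with the row and column argument of low-degree testing \cite{RS}.

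\section{Definitions and main result}\label{sec:def}

\subsection{Notations and definitions}

We treat grids and the continuum together, through a mesh $\eps\in\{0\}\cup\{1/N,\ N\geq1\}$. If $\eps=0$ then $\Lambda=[0,1]^d$ and $dx$ is the Lebesgue measure. If $\eps>0$ then $\Lambda=[0,1]^d\cap\eps\mathbb{Z}^d$ and $dx$ gives mass $\eps^d$ to each site of $\eps\mathbb{Z}^d$. Densities and uniform distributions always refer to $dx$. The mass of $\Lambda$ lies in $[1,2^d]$.

\begin{definition}
A \textbf{smooth correlation function} is a function $R(v)=\int_{\bR^d}e^{2\pi i\xi\cdot v}\varphi(\xi)\,d\xi$, where $\varphi$ is an even bounded probability density with finite moments of all orders. We write $\rho_{\max}=1/\|\varphi\|_\infty$.
\end{definition}

\noindent The DPP on $\bR^d$ with kernel $\rho R(x-y)$ exists exactly when $\rho\leq\rho_{\max}$ \cite{LMR}. Examples are the Gaussian function $e^{-|v|^2}$ and the Cauchy functions $(1+|v|^2)^{-\nu-d/2}$, $\nu>0$, which are the two families simulated in \cite{Poinas}.

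\begin{definition}
A pair $(X_1,X_2)$ of point processes on $\Lambda$ is a \textbf{determinantal coupling} if its joint correlation functions with respect to $dx$ are the principal minors of a kernel
\[\bK=\begin{pmatrix}K^{(1)}&A\\ B&K^{(2)}\end{pmatrix}\]
whose blocks are bounded measurable functions $\Lambda^2\to\mathbb{C}$. Its \textbf{cross-covariance density} is
\[\kappa(x,y)=-A(x,y)B(y,x).\]
\end{definition}

\noindent On a grid these are the couplings of \cite[Section 4.1]{Poinas}, with matrix $\eps^d\bK$, and
\begin{equation}\label{eq:cov}
\bP(x\in X_1,\,y\in X_2)-\bP(x\in X_1)\bP(y\in X_2)=\eps^{2d}\kappa(x,y).
\end{equation}
Couplings on $\bR^d$ are defined in the same way, with locally bounded blocks.

\subsection{The bound on the cross-covariance}

\begin{theorem}\label{th:main}
Let $d\geq2$ and let $R$ be a smooth correlation function on $\bR^d$. There exist $C,r>0$, depending only on $R$, with the following property. Let $0<\rho\leq\rho_{\max}$ and let $(X_1,X_2)$ be a determinantal coupling on $\Lambda$ such that $K^{(1)}(x,x')=\rho R(x-x')$ and, for every $j$, the $j$-th correlation function of $X_2$ is at most $\rho^j$. Then there is a function $H:\Lambda\to[0,\infty]$ with
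\[\int_\Lambda H(y)\,dy\leq C\rho\]
such that:
\begin{enumerate}[label=(\alph*)]
\item If $\eps=0$, then $|\kappa(x,y)|\leq H(y)$ for almost every $(x,y)$.
\item If $\eps>0$, then for every $y$ the sites $x$ satisfying $|\kappa(x,y)|>H(y)$ are at distance more than $r$ from each other.
\end{enumerate}
\end{theorem}

\noindent By Hadamard's inequality, the assumption on $X_2$ holds whenever $K^{(2)}$ is positive semi-definite with diagonal at most $\rho$, and in particular when $K^{(2)}=K^{(1)}$.

The exceptional sites in (b) cannot be avoided. Indeed, $(X,X)$ is a determinantal coupling \cite[Corollary 4.3]{Poinas}, and it has $\kappa(y,y)=\rho\eps^{-d}-\rho^2$. Since $r$ does not depend on $\eps$, the theorem says that an attraction exceeding $H$ cannot be spread over even two neighbouring sites.

\section{Conditioning on a cluster of points}\label{sec:cluster}

We fix
\[k=8d+3,\qquad n=2k+4.\]
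The letters $c,C$ denote positive constants that only depend on $R$ (and thus on $d$) and may change from line to line. We write $\mathcal{B}(x,t)$ for the closed Euclidean ball. The norm $\|\psi\|_{C^n}$ is taken on the ball of radius one around the point near which we work. For a finite set $Z$ we write $|f|_Z=\max_{z\in Z}|f(z)|$.

\subsection{Interpolation near a point}

Let $\cH$ be the complex reproducing kernel Hilbert space of $R$, with norm $\|\cdot\|$, and let $e_x=R(\cdot-x)$, so that $f(x)=\langle f,e_x\rangle$ and $\|e_x\|=1$. Since $\varphi$ has all its moments, $x\mapsto e_x$ is smooth, the derivatives of $R$ belong to $\cH$, and $\|f\|_{C^n}\leq C\|f\|$. A nonzero polynomial or exponential sum cannot vanish almost everywhere on $\{\varphi>0\}$. Hence $R_S=(R(x-x'))_{x,x'\in S}$ is positive definite for every finite set $S$, and
\[G(z)=\big(\partial^{\gamma+\gamma'}R(z)\big)_{|\gamma|,|\gamma'|<n}\]
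is invertible at $z=0$.

For a function $a$, let $I_Sa$ be the element of $\operatorname{span}\{e_x,\ x\in S\}$ that agrees with $a$ on $S$, and put $\|a\|_S=\|I_Sa\|$. This is the least norm of an interpolant of $a$ on $S$, so it increases with $S$ and is at least $|a|_S$. If $P_S^\perp$ is the projection on the orthogonal complement of that span, we put $R^S(z,z')=\langle P_S^\perp e_z,P_S^\perp e_{z'}\rangle$. This real kernel is the Schur complement of $R_S$.

We use the following result \cite{Kergin,Micchelli}. For $s=(s_1,\dots,s_n)\in(\bR^d)^n$ and a smooth function $\psi$, the \textbf{Kergin interpolant}
\[\Pi_s\psi(v)=\sum_{j=0}^{n-1}\int_{\Delta_j}D^j\psi(t_0s_1+\dots+t_js_{j+1})(v-s_1,\dots,v-s_j)\,dt\]
is a polynomial of degree less than $n$ that agrees with $\psi$ at every $s_i$. Here $\Delta_j$ is the standard simplex, of volume $1/j!$, and the points may be repeated. The formula shows that $\Pi_s\psi$ is continuous in $s$, that $\Pi_0\psi$ is the Taylor polynomial at $0$, and that the coefficients of $\Pi_s\psi$ are bounded by $C\|\psi\|_{C^n}$ when the $s_i$ lie in the unit ball.

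\begin{lemma}\label{lem:gram}
There is $r_0\in(0,1/3]$ such that $R\geq1/2$ on $\mathcal{B}(0,r_0)$ and the following holds. If $S\cup\{x\}$ has at most $n$ points and diameter at most $r_0$, and $x$ is at distance at least $t\in(0,1]$ from $S$, then $R^S(x,x)\geq ct^{4n}$. Consequently, a set $S$ of at most $n$ points with mutual distances in $[t,r_0]$ satisfies $\det(R_S)\geq ct^{4n^2}$.
\end{lemma}
\begin{proof}
Let $J\subset\cH$ be the span of the $\partial^\gamma R$, $|\gamma|<n$. Since $G(0)$ is invertible, $\Pi_0$ is a bijection from $J$ onto the polynomials of degree less than $n$. For $r_0$ small, $\Pi_s|_J$ thus has a uniformly bounded inverse when all $s_i$ are in $\mathcal{B}(0,r_0)$.

By translation we assume that $x=0$. Let $s$ list the points of $S\cup\{0\}$ and let $\psi(v)=\prod_{x'\in S}|v-x'|^2$. The function $f=(\Pi_s|_J)^{-1}\Pi_s\psi$ agrees with $\psi$ on $S\cup\{0\}$ and $\|f\|\leq C$. It vanishes on $S$, so
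\[t^{2n}\leq f(0)=\langle f,P_S^\perp e_0\rangle\leq C\sqrt{R^S(0,0)}.\]
The last claim follows from $\det(R_{S\cup\{x\}})=\det(R_S)R^S(x,x)$.
\end{proof}

\noindent The next lemma provides finitely many locations, away from a cluster, from which everything that happens on the cluster can be observed.

\begin{lemma}\label{lem:probe}
There exist $r_1\in(0,r_0/4)$ and disjoint closed cubes $U_1,\dots,U_M$ with nonempty interiors, contained in $\{v\in(0,\infty)^d,\ 2r_1<|v|<r_0/2\}$, such that the following holds for all $Z=\{z_1,\dots,z_M\}$ with $z_i\in U_i$ and all $S\subset\mathcal{B}(0,r_1)$.
\begin{enumerate}[label=(\alph*)]
\item If $|S|<n$, then $R^S(z,z')\geq c$ for all $z,z'\in Z$.
\item If $|S|\leq n$ and $f=\sum_{x\in S}\mu_xe_x$, then $\big|\sum_{x\in S}\mu_x\psi(x)\big|\leq C\|\psi\|_{C^n}|f|_Z$ for every smooth $\psi$. In particular, $\|f\|\leq C|f|_Z$.
\end{enumerate}
\end{lemma}
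\begin{proof}
Choose $z_*\in(0,\infty)^d$ with $|z_*|<r_0/4$ and $G(z_*)$ invertible. By Lemma \ref{lem:gram}, $R^S(z_*,z_*)\geq c$ for all $S\subset\mathcal{B}(0,|z_*|/4)$ with $|S|<n$. As $z\mapsto e_z$ is continuous and $P_S^\perp$ is a contraction, $R^S\geq c/2$ on $U\times U$ for an open neighbourhood $U$ of $z_*$ that does not depend on $S$. We take $U$ inside $\{v\in(0,\infty)^d,\ |z_*|/2<|v|<r_0/2\}$. Then (a) holds as soon as $r_1\leq|z_*|/4$ and the cubes lie in $U$.

Since $G(z_*)$ is invertible, the functions $\partial^\gamma R$, $|\gamma|<n$, are linearly independent on $U$. If $M$ is their number, there are points $z_1^0,\dots,z_M^0\in U$ such that $(\partial^\gamma R(z_i^0))_{\gamma,i}$ is invertible. Now $\partial^\gamma e_z(0)=(-1)^{|\gamma|}\partial^\gamma R(z)$, so the map
\[(t_1,\dots,t_M)\mapsto\Pi_s\Big(\sum_it_ie_{z_i}\Big)\]
is a bijection onto the polynomials of degree less than $n$ when $s=0$ and $z_i=z_i^0$. By continuity it has a uniformly bounded inverse when $s$ lies in $\mathcal{B}(0,r_1)^n$, with $r_1$ small, and each $z_i$ lies in a small cube $U_i$ around $z_i^0$. Thus every smooth $\psi$ agrees on $S$ with some $\sum_it_ie_{z_i}$ such that $|t_i|\leq C\|\psi\|_{C^n}$. It follows that $\sum_x\mu_x\psi(x)=\sum_it_if(z_i)$, which gives the first inequality in (b). Taking $\psi=\bar f$ gives $\|f\|^2\leq C\|f\|\,|f|_Z$.
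\end{proof}

\noindent We call \textbf{cluster at $x$} a finite subset of $\Lambda\cap\mathcal{B}(x,r_1)$, and \textbf{probe at $x$} a subset of $\Lambda$ made of one point from each cube $x+U_i$.

\subsection{Inequalities for the conditional intensity}

Consider a coupling as in Theorem \ref{th:main} and fix $y\in\Lambda$. We put $a=A(\cdot,y)/\rho$ and $b=B(y,\cdot)$, so that
\begin{equation}\label{eq:kappa}
\kappa(x,y)=-\rho\,a(x)b(x).
\end{equation}
For a finite set $S\subset\Lambda$ we define
\[q(S)=q_y(S)=K^{(2)}(y,y)-b_S^TR_S^{-1}a_S.\]
The joint correlation function of $S\subset X_1$ and $y\in X_2$ equals $\rho^{|S|}\det(R_S)q_y(S)$. In other words, $q_y(S)$ is the intensity of $X_2$ at $y$ given that $S\subset X_1$. Note that $a$ and $b$ play symmetric roles in $q$. Given a probe $Z$, we write
\[\bar q(S)=\sum_{T\subset Z,\ |T|\leq2}|q(S\cup T)|.\]

\begin{lemma}\label{lem:one}
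\begin{enumerate}[label=(\alph*)]
\item If $z,z'\in\Lambda$ and $|z-z'|\leq r_0$, then $|a(z)b(z')|\leq C\sum_{T\subset\{z,z'\}}|q(T)|$.
\item If $S$ is a cluster at $x$ with $|S|\leq n-2$ and $Z$ is a probe at $x$, then
\[|a-I_Sa|_Z\,|b-I_Sb|_Z\leq C\bar q(S).\]
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (b). Let $\tilde a=a-I_Sa$ and $\tilde b=b-I_Sb$. For $T\subset Z$, the Schur complement formula gives $q(S)-q(S\cup T)=\tilde b_T^T(R^S_T)^{-1}\tilde a_T$. Taking $T=\{z\}$ and using $R^S(z,z)\leq1$, we get $|\tilde a(z)\tilde b(z)|\leq\bar q(S)$. Taking $T=\{z,z'\}$, we get
\begin{multline*}
R^S(z,z')\big(\tilde a(z)\tilde b(z')+\tilde a(z')\tilde b(z)\big)\\
=R^S(z',z')\tilde a(z)\tilde b(z)+R^S(z,z)\tilde a(z')\tilde b(z')-\det(R^S_T)\big(q(S)-q(S\cup T)\big).
\end{multline*}
By Lemma \ref{lem:probe}(a), the sum of $\tilde a(z)\tilde b(z')$ and $\tilde a(z')\tilde b(z)$ has modulus at most $C\bar q(S)$. Their product has modulus at most $\bar q(S)^2$. Each of them is therefore bounded by $C\bar q(S)$. The proof of (a) is the same, with $S=\emptyset$ and $R(z-z')\geq1/2$.
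\end{proof}

\noindent When $I_Sa$ is very large, Lemma \ref{lem:one} forces $b$ to be very close to $I_Sb$ on the probe. This cannot happen for two well separated clusters unless $b$ is small on both, which is the content of the following inequality.

\begin{proposition}\label{prop:two}
Let $S,S'$ be nonempty clusters at $x$ with at most $k+2$ points each, and let $Z$ be a probe at $x$. If $\chi$ is a smooth function equal to $1$ on $S$ and to $0$ on $S'$, then
\[\min(\|a\|_S,\|a\|_{S'})\,\min(\|b\|_S,\|b\|_{S'})\leq C\|\chi\|_{C^n}\big(\bar q(\emptyset)+\bar q(S)+\bar q(S')\big).\]
\end{proposition}
\begin{proof}
Put $m_a=\min(|I_Sa|_Z,|I_{S'}a|_Z)$ and define $m_b$ similarly. By Lemma \ref{lem:probe}(b), it is enough to bound $m_am_b$. If $m_a\leq2|a|_Z$ and $m_b\leq2|b|_Z$, then $m_am_b\leq C\bar q(\emptyset)$ by Lemma \ref{lem:one}(b), and we conclude since $\|\chi\|_{C^n}\geq1$.

Otherwise we may assume that $m_a>2|a|_Z$. Then $|a-I_Sa|_Z$ and $|a-I_{S'}a|_Z$ are both at least $m_a/2$. Applying Lemma \ref{lem:one}(b) to $S$ and to $S'$ gives
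\[m_a\,|I_Sb-I_{S'}b|_Z\leq C\big(\bar q(S)+\bar q(S')\big).\]
We now use Lemma \ref{lem:probe}(b) on $S\cup S'$, with $f=I_Sb-I_{S'}b$ and $\psi=\chi\overline{I_Sb}$. Only the points of $S$ contribute to the sum, and we obtain
\[\|I_Sb\|^2\leq C\|\chi\|_{C^n}\|I_Sb\|\,|I_Sb-I_{S'}b|_Z.\]
Since $m_b\leq\|I_Sb\|$, the last two inequalities give the result.
\end{proof}

\subsection{Averaging the conditional intensity}

For $h\in(0,1]$, we say that a tuple of at most $n$ points is \textbf{$h$-admissible} if its points lie in $\Lambda$ and their mutual distances lie in $[h^2,r_0]$. The clusters that we need are very unlikely to occur in $X_1$. The next lemma shows that conditioning on them nevertheless adds few points to $X_2$.

\begin{lemma}\label{lem:moment}
Let $\Sigma$ be a random tuple of $s\leq n$ points with density at most $h^{-4n^2d}$. Then
\[\int_\Lambda\bE\big[|q_y(\Sigma)|\,;\ \Sigma\text{ is $h$-admissible}\big]\,dy\leq C/h.\]
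\end{lemma}
\begin{proof}
Let $f$ be the density of $\Sigma$ multiplied by the indicator of the $h$-admissible tuples, and let $p=4n^2d+8n^2$. By Lemma \ref{lem:gram}, $f(S)\leq Ch^{-p}\det(R_S)$. Put $N_i=|X_i|$ and
\[Y=\sum_S\frac{f(S)}{\rho^s\det(R_S)},\]
where the sum runs over the $s$-tuples of distinct points of $X_1$. Correlation functions are nonnegative almost everywhere, so the integral in the statement equals $\bE[YN_2]$. Moreover $\bE[Y]\leq1$, so H\"older's inequality gives
\[\bE[YN_2]^p\leq\bE[YN_2^p]\leq Ch^{-p}\rho^{-s}\,\bE[N_1^sN_2^p\,;\,N_1\geq s]\leq Ch^{-p}\rho^{-s}\sum_{i=1}^2\bE[N_i^{s+p}\,;\,N_i\geq s].\]
The $j$-th correlation functions of $X_1$ and $X_2$ are at most $\rho^j$, hence $\bP(N_i=j)\leq(2^d\rho)^j/j!$. Since $\rho\leq\rho_{\max}$, the last sum is at most $C\rho^s$.
\end{proof}

\section{Bounding the cross-covariance}\label{sec:proof}

We keep $y$ fixed and consider points $x\in\Lambda\cap[0,2/3]^d$. A \textbf{scale} is a power $h$ of $1/2$ such that $m\eps\leq h\leq h_0$. The constant $m\geq4$ is large and the constant $h_0$ is a small power of $1/2$. They only depend on $R$ and are subject to finitely many conditions, the first ones being $h_0\leq2^{-k-4}$ and $6k\sqrt d\,h_0\leq r_1/2$. Until Section \ref{sec:end} we assume that $\eps\leq\eps_0$, where $\eps_0>0$ is chosen last. In particular $h_0$ is a scale and the cubes $x+U_i$, which lie in $[0,1]^d$, have mass at least $c$.

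\subsection{Finite differences along random progressions}

Let $\omega_j=(-1)^j\binom kj$ and $\Gamma_h=x+[0,3kh]^d$. A \textbf{test at scale $h$} consists of independent random variables
\[z\text{ uniform on }\Gamma_h,\qquad u\text{ uniform on }[h/2,2h]^d,\qquad\xi_0,\dots,\xi_k\text{ uniform on }[0,h^{4n}]^d.\]
It defines the cluster $x_j=z+ju+\xi_j$, $0\leq j\leq k$, and the finite difference
\[D_h(a)=\sum_{j=0}^k\omega_ja(x_j).\]
The perturbations $\xi_j$ are there to give the cluster a density. If a finite set $S$ contains the $x_j$, then $D_h(a)=D_h(I_Sa)$, and Taylor's formula bounds this by $C(h^k+h^{4n})\|I_Sa\|_{C^n}$. Therefore
\begin{equation}\label{eq:rough}
\|a\|_S\geq ch^{-k}|D_h(a)|.
\end{equation}
We also define a random prediction of $a(x)$ by
\[F_h(a)=-\sum_{j=1}^k\omega_j\,a(x+ju+\xi_j),\]
where $u$ is now uniform on $[h,2h]^d$ and the $\xi_j$ are as above.

\begin{lemma}\label{lem:chain}
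There is $\delta\in(0,1)$, depending only on $d$, such that the following holds for all $t,t'\geq0$. If $h$ and $h/2$ are scales, $\bP(|D_h(a)|>t')\leq\delta$ and $\bP(|F_{h/2}(a)-a(x)|\leq t)\geq1/3$, then
\[\bP\big(|F_h(a)-a(x)|\leq t+2^{k+1}t'\big)\geq1/3.\]
\end{lemma}
\begin{proof}
As in \cite{RS}, we consider an array $x_{ij}=x+iu+ju'+\xi_{ij}$ with $0\leq i,j\leq k$ and $(i,j)\neq(0,0)$. All variables are independent and uniform: $u$ on $[h,2h]^d$, $u'$ on $[h/2,h]^d$, the $\xi_{0j}$ on $[0,(h/2)^{4n}]^d$ and the other $\xi_{ij}$ on $[0,h^{4n}]^d$. The points $x_{i0}$ and the points $x_{0j}$ give independent copies of $F_h(a)$ and $F_{h/2}(a)$, and
\[F_h(a)-F_{h/2}(a)=\sum_{j=1}^k\omega_j\sum_{i=0}^k\omega_ia(x_{ij})-\sum_{i=1}^k\omega_i\sum_{j=0}^k\omega_ja(x_{ij}).\]
In each of the $2k$ inner sums, the joint law of the starting point, the step and the perturbations is at most $C_1$ times the law of a test at scale $h$. The constant $C_1$ only depends on $d$, on a grid as well because $h\geq4\eps$. With $\delta=1/(10kC_1)$ we get
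\[\bP\big(|F_h(a)-F_{h/2}(a)|>2^{k+1}t'\big)\leq1/5.\]
By independence, $\frac13\bP(|F_h(a)-a(x)|>t+2^{k+1}t')\leq\frac15$, which implies the claim.
\end{proof}

\subsection{Regular points}

\begin{definition}
The point $x$ is \textbf{regular} if there is a scale $h_1$ such that, for both $f=a$ and $f=b$,
\[\bP\big(|F_{h_1}(f)-f(x)|\leq|f(x)|/4\big)\geq1/3.\]
\end{definition}

\noindent We bound $a(x)b(x)$ at regular points by quantities that do not depend on $x$. Let $u,\xi_0,\dots,\xi_k$ be as in a test at scale $h$ and let $z,w_1,w_2,w_3$ be uniform on $\Lambda$, all independent. We define
\[Q_h(y)=\sum_\Sigma\bE\big[|q_y(\Sigma)|\,;\ \Sigma\text{ is $h$-admissible}\big],\]
where $\Sigma$ runs over the subtuples of $\big((z+ju+\xi_j)_{0\leq j\leq k},w_1,w_2,w_3\big)$, including the empty one. Given $(z,u)$, these $k+4$ points are independent with densities at most $h^{-4nd}$. Lemma \ref{lem:moment} thus gives
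\begin{equation}\label{eq:Q}
\int_\Lambda Q_h(y)\,dy\leq C/h.
\end{equation}

\begin{proposition}\label{prop:regular}
If $x$ is regular, then $|a(x)b(x)|\leq C\sum_hh^2Q_h(y)$, where the sum runs over all scales.
\end{proposition}
\begin{proof}
We say that a scale $h$ is bad for $f\in\{a,b\}$ if $\bP(|D_h(f)|>h|f(x)|)>\delta$. Let $h$ be the smallest scale larger than $h_1$ that is bad for $a$ or for $b$, and let $h'=h/2$. If there is no such scale, let $h=h'=h_0$. We apply Lemma \ref{lem:chain} to the successive scales from $h_1$ up to $h'$. The errors add up to at most $2^{k+2}h_0|f(x)|\leq|f(x)|/4$, so $|F_{h'}(f)|\geq|f(x)|/2$ with probability at least $1/3$. On this event, $|f|\geq2^{-k-1}|f(x)|$ at one of the $k$ points used by $F_{h'}$. The law of each of these points is bounded by a multiple, depending only on $d$, of the uniform law on $\Gamma_h$. Hence there is $\delta'>0$, depending only on $d$, such that for $w$ uniform on $\Gamma_h$,
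\begin{equation}\label{eq:large}
\bP\big(|f(w)|\geq2^{-k-1}|f(x)|\big)\geq\delta'\qquad\text{for }f=a\text{ and }f=b.
\end{equation}
For a unit vector $\nu$ and $t\in\bR$, conditioning on all coordinates of $w$ except one for which $|\nu_i|\geq d^{-1/2}$ shows that $\bP(|\nu\cdot w-t|\leq2h^2)\leq C_2(h+\eps/h)$, where $C_2$ only depends on $d$. We can thus choose $h_0$ and $m$ so that
\begin{equation}\label{eq:slab}
\bP(|\nu\cdot w-t|\leq2h^2)\leq(\delta\delta')^2/12.
\end{equation}

Assume first that there is no bad scale larger than $h_1$, so that $h=h_0$. Let $w,w'$ be independent and uniform on $\Gamma_h$. By \eqref{eq:large} and \eqref{eq:slab}, with probability at least $\delta'^2/2$ the pair $(w,w')$ is $h$-admissible and $|a(x)b(x)|\leq C|a(w)b(w')|$. Taking the expectation of Lemma \ref{lem:one}(a) on this event gives $|a(x)b(x)|\leq CQ_{h_0}(y)$. This is enough since $h_0$ is a constant.

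Assume now that $h$ is bad, say for $a$. We draw two tests at scale $h$ that share the step $u$ and are otherwise independent. We denote their starting points by $z,z'$ and their points by $x_j,x'_j$. Independently, we draw $w,w'$ uniformly on $\Gamma_h$ and a probe $Z$ at $x$ with independent uniform points. Since $d\geq2$, we can choose a unit vector $\nu=\nu(u)$ orthogonal to $u$. Let $E$ be the event on which
\begin{itemize}
\item both tests give $|D_h(a)|>h|a(x)|$;
\item $|b(w)|$ and $|b(w')|$ are at least $2^{-k-1}|b(x)|$;
\item the numbers $\nu\cdot z$, $\nu\cdot w$, $\nu\cdot z'$, $\nu\cdot w'$ are more than $2h^2$ apart from each other.
\end{itemize}
The first condition has probability at least $\delta^2$, by conditioning on $u$ and using Jensen's inequality. The second is independent of the first and has probability at least $\delta'^2$. Applying \eqref{eq:slab} to the six pairs in the third, we find $\bP(E)\geq(\delta\delta')^2/2$.

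We work on $E$ and put $S=\{x_0,\dots,x_k,w\}$ and $S'=\{x'_0,\dots,x'_k,w'\}$. By \eqref{eq:rough},
\[\min(\|a\|_S,\|a\|_{S'})\geq ch^{1-k}|a(x)|\qquad\text{and}\qquad\min(\|b\|_S,\|b\|_{S'})\geq c|b(x)|.\]
Each $\nu\cdot x_j$ is within $\sqrt d\,h^{4n}$ of $\nu\cdot z$, and similarly for the second test. For $h_0$ small, the $n$ points of $S\cup S'$ are thus at mutual distances at least $h^2$. Let $\chi_0(v)$ be the cubic polynomial in $\nu\cdot v$ that takes the values $1,1,0,0$ at $z,w,z',w'$. Lagrange's formula gives $\|\chi_0\|_{C^n}\leq Ch^{-6}$, so on $S\cup S'$ the function $\chi_0$ differs from the indicator of $S$ by at most $Ch^{4n-6}$. We correct the error at each $s\in S\cup S'$ with a multiple of
\[\prod_{s'\in(S\cup S')\setminus\{s\}}\frac{|v-s'|^2}{|s-s'|^2},\]
whose $C^n$ norm is at most $Ch^{-4n}$. This gives a function $\chi$ as in Proposition \ref{prop:two} with $\|\chi\|_{C^n}\leq Ch^{-6}$. Therefore, on $E$,
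\begin{equation}\label{eq:onE}
|a(x)b(x)|\leq Ch^{k-7}\big(\bar q(\emptyset)+\bar q(S)+\bar q(S')\big).
\end{equation}

For $h_0$ small, every set at which $q$ is evaluated in \eqref{eq:onE} is $h$-admissible on $E$. Each such set involves at most one test, one of $w,w'$ and two points of the probe. Its law is at most $Ch^{-2d}$ times that of the corresponding subtuple in $Q_h$, with one factor $h^{-d}$ for the starting point and one for $w$ or $w'$. Taking the expectation of \eqref{eq:onE} on $E$ gives
\[|a(x)b(x)|\leq Ch^{k-7-2d}Q_h(y),\]
and $k-7-2d=6d-4\geq2$.
\end{proof}

\subsection{Irregular sites of the grid}

Here $0<\eps\leq\eps_0$. Let $h_*\in[m\eps,2m\eps)$ be the smallest scale. For $\eps_0$ small we have $h_*^{4n}<\eps$, so the perturbations $\xi_j$ vanish at this scale. Let $q_*(y)$ be the maximum of $|q_y(T)|$ over the sets $T\subset\Lambda$ of diameter at most $r_0$ that are contained in some
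\[\{z+ju,\ 0\leq j\leq k\}\cup\{z'+ju,\ 0\leq j\leq k\}\cup\{w,w'\},\]
with $z,z',w,w'\in\Lambda$ and $u\in[h_*,2h_*]^d\cap\eps\mathbb{Z}^d$. There are at most $C\eps^{-4d}$ such sets. Lemma \ref{lem:moment} applies to each of them, with $h=\eps$ and a deterministic $\Sigma$. Hence
\begin{equation}\label{eq:qstar}
\int_\Lambda q_*(y)\,dy\leq C\eps^{-4d-1}.
\end{equation}

\begin{proposition}\label{prop:irregular}
Let $x\neq x'$ be sites of $\Lambda\cap[0,2/3]^d$ with $|x-x'|\leq r_1/2$. If neither is regular, then
\[\min\big(|a(x)b(x)|,|a(x')b(x')|\big)\leq C\eps^{4d+1}q_*(y).\]
\end{proposition}
\begin{proof}
Let $L$ be the left-hand side, which we assume to be positive. Fix a probe $Z$ at $x$, let $a_*$ and $b_*$ be the maxima of $|a|$ and $|b|$ on $Z\cup\{x,x'\}$, and put $\theta=L/(a_*b_*)$. At both $x$ and $x'$ we have $|a|\geq\theta a_*$ and $|b|\geq\theta b_*$. Lemma \ref{lem:one}(a) gives $a_*b_*\leq Cq_*$, that is,
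\begin{equation}\label{eq:L1}
L\leq C\theta q_*.
\end{equation}

Since $x$ is not regular, there is $f\in\{a,b\}$ such that $|\sum_{j=0}^k\omega_jf(x+ju)|>|f(x)|/4$ for more than two thirds of the sites $u$ of $[h_*,2h_*]^d$. The same holds at $x'$ for some $f'\in\{a,b\}$. As $d\geq2$ and $m\geq4$, at most a quarter of these steps are parallel to $x'-x$. We can thus choose a step $u$ that works for both sites and is not parallel to $x'-x$. The progressions $S=\{x+ju,\ 0\leq j\leq k\}$ and $S'=\{x'+ju,\ 0\leq j\leq k\}$ are clusters at $x$ and, as in \eqref{eq:rough},
\[\|f\|_S\geq c\eps^{-k}|f(x)|,\qquad\|f'\|_{S'}\geq c\eps^{-k}|f'(x')|.\]
We claim that
\begin{equation}\label{eq:L2}
\theta L=\theta^2a_*b_*\leq C\eps^{k-1}q_*.
\end{equation}

Suppose that $f=f'$. The lattice vectors $u$ and $x'-x$ span a parallelogram of area at least $\eps^2$, so the lines carrying $S$ and $S'$ are at distance at least $c\eps$. Proposition \ref{prop:two} applies with an affine function $\chi$ of norm at most $C/\eps$, and gives \eqref{eq:L2}.

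Suppose that $f\neq f'$, and let $S''=S\cup S'$, which has $n-2$ points. By Lemma \ref{lem:probe}(b) there is $c_1>0$ such that
\[|I_{S''}a|_Z\geq c_1\eps^{-k}\theta a_*\qquad\text{and}\qquad|I_{S''}b|_Z\geq c_1\eps^{-k}\theta b_*.\]
If $c_1\eps^{-k}\theta\geq2$, then Lemma \ref{lem:one}(b) applied to $S''$ gives $\eps^{-2k}\theta^2a_*b_*\leq Cq_*$. Otherwise $\theta\leq C\eps^k$, and \eqref{eq:L1} gives $\theta L\leq C\eps^{2k}q_*$. This proves \eqref{eq:L2} in all cases.

Multiplying \eqref{eq:L1} and \eqref{eq:L2} yields $L^2\leq C\eps^{k-1}q_*^2$, and $(k-1)/2=4d+1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}

If $\eps>\eps_0$, the left-hand side of \eqref{eq:cov} has modulus at most $\bP(x\in X_1)=\rho\eps^d$, so we can take $H=\rho\eps_0^{-d}$. Otherwise we put
\[H(y)=C\rho\Big(\sum_hh^2Q_h(y)+\eps^{4d+1}q_*(y)\Big),\]
without the last term when $\eps=0$. By \eqref{eq:Q} and \eqref{eq:qstar}, the integral of $H$ is at most $C\rho$.

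Let $\eps=0$ and fix $y$. Almost every $x\in[0,2/3]^d$ is a Lebesgue point of $a$ and $b$. At such a point, $F_h(a)\to a(x)$ and $F_h(b)\to b(x)$ in probability as $h\to0$, because $\sum_{j=1}^k\omega_j=-1$. Thus either $a(x)b(x)=0$ or $x$ is regular. Proposition \ref{prop:regular} and \eqref{eq:kappa} then give $|\kappa(x,y)|\leq H(y)$.

Let $\eps>0$. By Proposition \ref{prop:regular}, a site $x\in[0,2/3]^d$ with $|\kappa(x,y)|>H(y)$ is not regular. By Proposition \ref{prop:irregular}, two such sites are more than $r_1/2$ apart.

It remains to cover the whole cube. The reflections $x_i\mapsto1-x_i$ preserve $\Lambda$ and turn $R$ into a smooth correlation function with the same $\rho_{\max}$. We apply the above to the $2^d$ reflected couplings, add the resulting functions $H$, and let $r$ be the smallest of the radii $r_1/2$. Two points of $\Lambda$ at distance at most $r\leq1/3$ lie in a common reflected copy of $[0,2/3]^d$, so (a) and (b) follow.\qed

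\section{Application to marked spatial models}\label{sec:app}

\subsection{Strength and range of the attraction}

We say that a coupling of two DPPs on $\bR^d$ with intensity $\rho$ has \textbf{cross pair correlation function} $g$ if $\kappa(x,y)=\rho^2(g(x-y)-1)$ almost everywhere. Every determinantal coupling with a stationary law has one, whether or not its kernel is translation invariant.

\begin{corollary}\label{cor:stat}
Let $d\geq2$, let $R$ be a smooth correlation function and let $\rho,\alpha>0$ satisfy $\tau:=\rho\alpha^d\leq\rho_{\max}$. Consider the determinantal couplings on $\bR^d$ whose two diagonal blocks are $\rho R((x-y)/\alpha)$ and which have a cross pair correlation function $g$.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C$, depending only on $R$, such that all of them satisfy
\[\|g-1\|_\infty\leq\frac{C}{\rho\alpha^d}\qquad\text{and}\qquad\rho\int_{|v|\leq t}g(v)\,dv\leq C\Big(\frac t\alpha\Big)^d\quad\text{for all }t>0.\]
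\item One of them has a continuous $g$ with
\[g(0)-1=\frac1{\rho\alpha^d}\Big(\int_{\bR^d}\sqrt{\varphi(1-\tau\varphi)}\Big)^2.\]
\end{enumerate}
\end{corollary}
\begin{proof}
By dilation we assume that $\alpha=1$ and $\rho=\tau$. Restrict $X_1$ to $v+[0,1]^d$ and $X_2$ to $[0,1]^d$. Theorem \ref{th:main}(a), integrated over $y\in[1/4,3/4]^d$, bounds the essential supremum of $\rho^2|g-1|$ on $v+[-1/4,1/4]^d$ by $C\rho$. This is the first inequality in (a). The second follows since $\rho\leq\rho_{\max}$.

For (b), let $K$ be the operator with kernel $\rho R(x-y)$ and take $A=-B=\sqrt{K(I-K)}$. This is the continuous version of \cite[Proposition 4.4]{Poinas} with $\mu_i=\nu_i$ maximal. The Fourier multiplier of $A$ is $\sqrt{\rho\varphi(1-\rho\varphi)}$. It is integrable by the Cauchy--Schwarz inequality and the moment assumption, so $A$ has a continuous real even kernel. By \cite{Lytvynov}, a bounded operator $\bK$ with nonnegative locally trace class diagonal blocks and with $B=-A^*$ locally Hilbert--Schmidt defines a DPP if and only if
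\[0\leq\begin{pmatrix}K^{(1)}&-A\\ B&I-K^{(2)}\end{pmatrix}\leq I.\]
Here this operator is an orthogonal projection. Finally $\kappa(x,y)=A(x,y)^2$, which gives the value of $g(0)$.
\end{proof}

\noindent The integral in (b) is bounded below when $\tau\leq\rho_{\max}/2$. It is bounded below for all $\tau\leq\rho_{\max}$ unless $\varphi$ only takes the values $0$ and $\|\varphi\|_\infty$. For Gaussian and Cauchy kernels, the supremum of $\|g-1\|_\infty$ over all stationary determinantal couplings is therefore of order exactly $1/(\rho\alpha^d)$, for all admissible $\rho$ and $\alpha$.

The second inequality in (a) concerns the range. For a stationary coupling, its left-hand side is the mean number of points of $X_1$ within distance $t$ of a typical point of $X_2$. If a proportion $p$ of the points of $X_2$ have such a neighbour, then $t\geq cp^{1/d}\alpha$, however low the intensity is. Patterns made of pairs that are much tighter than the range of the repulsion are thus out of reach of these models.

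\medskip

The order $\rho$ in Theorem \ref{th:main}(b) is also optimal. Let $\rho\leq\min(\rho_{\max},2^{-d-1})$ and let $K$ be the matrix $(\eps^d\rho R(x-x'))_{x,x'\in\Lambda}$, with largest eigenvalue $\lambda$ and unit eigenvector $v$. The trace gives $\lambda\leq1/2$, and testing $K$ on the indicator of a cube of diameter $r_0$ gives $\lambda\geq c\rho$. Since $\lambda v_x^2\leq K_{x,x}$, we have $v_x^2\leq C\eps^d$. It follows that $v_x^2\geq c\eps^d$ on a set $V$ of mass at least $c$. By \cite[Proposition 4.4]{Poinas}, the off-diagonal matrices $\pm\sqrt{\lambda(1-\lambda)}\,vv^T$ define a coupling, and it has $\kappa\geq c\rho$ on $V\times V$. For small $\eps$ the set $V$ contains two sites within distance $r$, which forces $H\geq c\rho$ on $V$.

\subsection{The role of the dimension and of the smoothness}

Theorem \ref{th:main} is false when $d=1$. The function $R(v)=\sin(\pi v)/(\pi v)$ is a smooth correlation function with $\rho_{\max}=1$. For every $t>0$, the stationary Dyson model observed at times $0$ and $t$ is a determinantal coupling of two DPPs with kernel $R(x-y)$. Its off-diagonal blocks are those of the extended sine kernel (see \cite{KT}):
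\[A(x,y)=\int_0^1e^{\pi^2u^2t/2}\cos(\pi u(x-y))\,du,\qquad B(y,x)=-\int_1^\infty e^{-\pi^2u^2t/2}\cos(\pi u(x-y))\,du.\]
Then $g$ is continuous and $g(0)\sim(2\pi t)^{-1/2}$ as $t\to0$.

Some smoothness is needed in every dimension. Suppose that $\varphi$ is bounded with $\int\sqrt\varphi=\infty$, as for the exponential correlation function $e^{-|v|}$, and let $\rho<\rho_{\max}$. The construction in Corollary \ref{cor:stat}(b) still satisfies Lytvynov's criterion if the multiplier of $A$ is restricted to $\{|\xi|\leq T\}$. It gives $g(0)\to\infty$ as $T\to\infty$.

\section{Discussion and open problems}

For smooth stationary marginal kernels in dimension at least two, the two constructions of \cite{Poinas} exhibit the two kinds of attraction that Theorem \ref{th:main} allows: a cross-covariance density of order $\rho$, and larger values at isolated sites of a grid. Stronger attraction at short positive distances requires rough marginal kernels or a joint law that is not determinantal. We leave three questions open.

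\subsubsection*{The optimal constant}

Our constant comes from continuity arguments and from clusters of many points, and we have not tried to estimate it. Among stationary couplings, does the supremum of $\rho\alpha^d\|g-1\|_\infty$ converge to $(\int\sqrt\varphi)^2$ as $\rho\alpha^d\to0$? This would make the spectral construction asymptotically optimal.

\subsubsection*{The smoothness threshold}

The proof only uses finitely many moments of $\varphi$, while the bound fails when $\int\sqrt\varphi=\infty$. We do not know whether $\int\sqrt\varphi<\infty$ is sufficient when $d\geq2$.

\subsubsection*{Projection kernels}

When $\tau\varphi$ is the indicator of a ball, the coupling of Corollary \ref{cor:stat}(b) is the independent one, and our upper bound has no matching example. Is there any other determinantal coupling with a locally bounded kernel in this case, when $d\geq2$?

\end{document}
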